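# Accelerating Unrolled Differentiation Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gradient-based bi-level optimization needs the Jacobian of a lower-level solution with respect to a parameter. For a lower-level problem with condition number $\kappa$, approximate implicit differentiation (AID) applies this Jacobian in $\tilde O(\sqrt\kappa)$ steps. Iterative differentiation (ITD), which differentiates through the whole solver, is known to match this count on quadratics, but its guarantees for general problems require $\tilde O(\kappa)$ steps. In this paper, we close the gap in the exponent. For strongly convex problems whose Hessian has a polynomially bounded Lipschitz constant, we construct a first-order method with fixed coefficients whose output and fully unrolled Jacobian are $\varepsilon$-accurate after $\kappa^{1/2+o(1)}+8\sqrt\kappa\ln(1/\varepsilon)$ gradient evaluations. The exponent $1/2$ is optimal, and Nesterov's method needs $\Omega(\kappa)$ steps on the same class. As consequences, we improve the complexity of ITD-based bi-level optimization, and we obtain a convex learning algorithm with rate $K^{-2+o(1)}$ after $K$ steps that is $(1+o(1))$-Lipschitz in its initial point.

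**Index Terms**—Bi-level Optimization, Unrolled Differentiation, Acceleration, Stability

## I. Introduction

Many learning systems contain an optimization problem as a component, and training them requires the derivative of its solution. The standard formulation is

$$\min_x\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),$$

where $g$ is smooth and strongly convex in $y$, with condition number $\kappa$.

Data reweighting for regularized logistic regression is a typical case. There $x$ holds the sample weights, $y$ is the model, and $f$ is the validation loss. Weak regularization makes $\kappa$ large, so the dependence on $\kappa$ governs the cost of tuning.

Two approaches to the Jacobian $\partial_xy^*$ are in common use. Approximate implicit differentiation (AID) solves the lower-level problem and then a linear system, and both solves can be accelerated. Iterative differentiation (ITD), or unrolling, applies the chain rule to every step of the solver. It therefore returns the exact derivative of the model that is actually computed. This derivative is also the sensitivity of the solver, so it determines the solver's stability.

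Scieur et al. [1] showed that unrolling can be accelerated on quadratics. They named the restriction to quadratics as a limitation and noted that their method might not extend further. The difficulty is that momentum amplifies perturbations exponentially when the Hessian changes along the trajectory [2]. An accelerated solver can thus be close to the solution while its derivative is far from the true one.

In this paper, we show that full unrolling can be accelerated for general strongly convex problems with Lipschitz Hessians. Our method allows the derivative to grow for a limited number of momentum steps. It then removes the growth near a minimizer, where the Hessian is almost constant. Applying this recursively to proximal subproblems leaves only a subpolynomial overhead.

Our contributions are the following.

- We give a fixed-coefficient method whose unrolled Jacobian converges in $\kappa^{1/2+o(1)}+O(\sqrt\kappa\ln(1/\varepsilon))$ steps. This determines the optimal exponent of $\kappa$. The method uses no truncation, line search or second-order oracle.
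- We show that the unrolled Jacobian is Lipschitz, with a constant of the same order as the standard bound for the exact Jacobian. The complexity of ITD-based bi-level optimization improves from $\tilde O(\kappa^4)$ to $\tilde O(\kappa^{3.5+\gamma})$ for every fixed $\gamma>0$.
- For convex losses with Lipschitz Hessians, we obtain a nearly optimal rate together with stability under perturbations of every size, in both the initial point and the data.

## II. Related Work

**Unrolled Differentiation.** Gilbert [3] proves asymptotic convergence of the derivatives of iterative processes. Grazzi et al. [4] give non-asymptotic bounds for contractive iterations, which amount to $\tilde O(\kappa)$ steps for gradient descent. Ji et al. [5] use such bounds to analyze ITD-based bi-level optimization. Mehmood and Ochs [6] obtain accelerated asymptotic rates for the derivatives of the heavy-ball method. Scieur et al. [1] identify the initial growth of the Jacobian error and design accelerated methods for quadratics whose Hessian commutes with its derivative. Shaban et al. [7] and Mehmood et al. [8] study truncation, which excludes the early steps from differentiation. Truncation mitigates the growth, but its result is no longer the derivative of the solver.

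**Stability of Accelerated Methods.** Hardt et al. [9] bound the stability of gradient methods, and Bao et al. [10] extend this analysis to ITD. Chen et al. [11] show that Nesterov's method is polynomially stable on quadratics. Attia and Koren [2] show that it is exponentially unstable in general, and ask whether another accelerated method can be stable. They later obtain uniform stability by solving regularized problems to an accuracy that depends on the sample size [12]. That argument does not control perturbations below the chosen accuracy, so it gives no bound on derivatives.

**Proximal Acceleration.** Our outer loops are the accelerated proximal point method of Güler [13], with inexact inner solves as in Catalyst by Lin et al. [14]. Lemma 1 combines the usual potential function for Nesterov's method [15] with an error analysis in the manner of Schmidt et al. [16]. Wang and Li [17] use a recursion with subpolynomial overhead for quadratic minimax problems. The new element here is a final phase in every recursive call that restores a constant bound on the derivative.

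## III. Preliminary

In this section, we define unrolled differentiation and describe the algorithm. All norms are Euclidean or operator norms. We write $y^\varphi$ for the minimizer of a strongly convex function $\varphi$.

### A. Unrolled Differentiation

A *fixed-coefficient method* with $K$ steps starts from a point $y_0$ and computes

$$y_k=y_0-\sum_{i<k}h_{ki}\nabla_yg(x,y_i),\qquad k=1,\dots,K,$$

where the numbers $h_{ki}$ are chosen in advance. Unrolling computes $\partial_xy_K$. In reverse mode, multiplying a vector by this matrix takes $K$ products with each of $\nabla^2_{yy}g$ and $\nabla^2_{yx}g$. By the implicit function theorem, the target is

$$\partial_xy^*(x)=-\big[\nabla^2_{yy}g(x,y^*(x))\big]^{-1}\nabla^2_{yx}g(x,y^*(x)).$$

### B. The Nested Momentum Algorithm

For a map $P$ and a number $q\in(0,1]$, let $\mathrm{Mom}(P,q,w,t)$ be the point $u_t$ defined by $u_0=z_0=w$ and

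$$u_{k+1}=P(z_k),\qquad z_{k+1}=u_{k+1}+\frac{1-q}{1+q}(u_{k+1}-u_k).\tag{1}$$

If $\varphi$ is $a$-strongly convex and $b$-smooth, the choice $P(z)=z-\nabla\varphi(z)/b$ and $q=\sqrt{a/b}$ is Nesterov's method. We denote its output by $\mathrm{NAG}(\varphi,a,b,w,t)$.

The algorithm takes constants $\mu,L$ with $\kappa=L/\mu\ge4$, a nonlinearity bound $m\ge0$, an accuracy $\varepsilon\in(0,1]$ and an integer depth $D\ge0$. Set

$$s=\kappa^{1/(D+1)},\qquad \ell=\ln\big(24\kappa^2(1+m)\big),\qquad N=\lceil8\sqrt s\,\ell\rceil .$$

We always choose $D$ so that $s\ge4$.

**Algorithm 1:** $\mathrm{Solve}_j(\varphi,a,b,w)$

1. If $j=0$, take $\lceil\ell b/a\rceil$ gradient steps of size $1/b$ from $w$ and return the result.
2. Set $\lambda=(s-1)a$ and define $P(z)=\mathrm{Solve}_{j-1}\big(\varphi+\frac\lambda2\|\cdot-z\|^2,\ a+\lambda,\ b+\lambda,\ z\big)$.
3. (Phase I) Compute $w'=\mathrm{Mom}(P,s^{-1/2},w,N)$.
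4. (Phase II) Return $\mathrm{NAG}\big(\varphi,a,b,w',\lceil32N\sqrt{b/a}\rceil\big)$.

**Algorithm 2:** Nested momentum method for $\varphi$, started at $y_0$

1. Compute $w=\mathrm{Solve}_D(\varphi,\mu,L,y_0)$.
2. Set $N'=\lceil8\sqrt\kappa\,(8ND+2\ell+\ln(1/\varepsilon))\rceil$.
3. Output $\hat y=\mathrm{NAG}(\varphi,\mu,L,w,N')$.

A gradient of any subproblem is one gradient of $\varphi$ plus a fixed linear combination of differences of points already computed. Hence Algorithm 2 is a fixed-coefficient method.

Phase I already solves the problem accurately, and Phase II is there to correct the derivative. Phase I has only $N$ momentum steps, so it amplifies derivatives by $e^{O(N)}$. Phase II starts close enough to the minimizer to contract derivatives at the accelerated rate.

## IV. Theoretical Analysis

In this section, we first bound the sensitivity of Algorithm 2. We then prove convergence of its Jacobian and derive the consequences for learning.

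### A. Basic Assumptions and Definitions

**Assumption IV.1.** The function $g$ is twice continuously differentiable, $\mu I\preceq\nabla^2_{yy}g\preceq LI$ and $\|\nabla^2_{yx}g\|\le L$. Between any points $(x,y)$ and $(x',y')$, each of $\nabla^2_{yy}g$ and $\nabla^2_{yx}g$ changes by at most $M(\|x-x'\|+\|y-y'\|)$.

These are the usual lower-level conditions [5]. They imply $\|\partial_xy^*\|\le\kappa$. The next definition lets us treat all derivatives of the solver at once.

**Definition IV.2.** Consider a run of Algorithm 1 or 2 on $\varphi$, with query points $p_1,p_2,\dots$. A *tangent run with forcing $\beta$* performs the same linear operations on dotted variables, starting from an arbitrary vector, with each gradient $\nabla\varphi(p_i)$ replaced by

$$\nabla^2\varphi(p_i)\,\dot p_i+r_i,\qquad\|r_i\|\le\beta .$$

By the chain rule, a directional derivative in $y_0$ is a tangent run with forcing $0$. For $\varphi=g(x,\cdot)$, the derivative in $x$ along a unit vector $\xi$ is a tangent run with $\dot y_0=0$ and $r_i=\nabla^2_{yx}g(x,p_i)\xi$, so its forcing is $L$.

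### B. Stability of Algorithm 2

**Theorem IV.3.** Let $\varphi$ be $\mu$-strongly convex and $L$-smooth with an $M$-Lipschitz Hessian, and suppose $M\|y_0-y^\varphi\|\le m\mu$. Then Algorithm 2 evaluates

$$K\le5\,(9\ell)^{D+1}\,\kappa^{\frac12+\frac1{2D+2}}+8\sqrt\kappa\,\ln(1/\varepsilon)\tag{2}$$

gradients, and $\|\hat y-y^\varphi\|\le\varepsilon\|y_0-y^\varphi\|$. Moreover, the output of every tangent run with forcing $\beta$ has norm at most

$$\varepsilon\|\dot y_0\|+7\beta/\mu .$$

**Remark IV.4.** The exact minimizer can move by $\beta/\mu$ when the gradient is perturbed by $\beta$. The sensitivity of Algorithm 2 is within a constant factor of this value.

### C. Convergence Analysis

**Theorem IV.5.** Suppose Assumption IV.1 holds. Let $X$ be a convex set on which $\|y_0-y^*(x)\|\le R$, and let $m\ge MR/\mu$. Let $\hat y(x)$ be the output of Algorithm 2 on $g(x,\cdot)$. Then, for all $x,x'\in X$,

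$$\|\partial_x\hat y(x)-\partial_xy^*(x)\|\le\varepsilon,\qquad\|\partial_x\hat y(x)-\partial_x\hat y(x')\|\le\frac{25M\kappa^2}{\mu}\|x-x'\| .$$

**Corollary IV.6.** With $D+1=\big\lceil\sqrt{\ln\kappa/(2\ln(9\ell))}\,\big\rceil$, Theorems IV.3 and IV.5 hold with

$$K\le45\,\ell\,\sqrt\kappa\,\exp\!\Big(\sqrt{2\ln\kappa\cdot\ln(9\ell)}\Big)+8\sqrt\kappa\,\ln(1/\varepsilon).$$

In particular, $K\le\kappa^{1/2+o(1)}+8\sqrt\kappa\ln(1/\varepsilon)$ whenever $\ln(1+m)\le\kappa^{o(1)}$.

The method needs only a crude bound on $MR/\mu$. For example, the choice $m=\kappa^{\ln\kappa}$ eventually covers every family in which this ratio is polynomial in $\kappa$.

**Remark IV.7.** The exponent $1/2$ is optimal, by the classical argument also used in [1]. For $g=\lambda y^2/2-Lxy$ with $\lambda\in[\mu,L]$, the Jacobian error of a $K$-step method is $|\pi(\lambda)|L/\lambda$, where $\pi$ is a polynomial of degree at most $K$ with $\pi(0)=1$. The extremal property of Chebyshev polynomials gives $\max_{[\mu,L]}|\pi|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^K$. Error $\varepsilon$ therefore requires $K\ge\frac14\sqrt\kappa\ln(1/\varepsilon)$.

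A Lipschitz Hessian does not make Nesterov's method itself suitable for unrolling. We show this by adapting the construction of Attia and Koren [2].

**Proposition IV.8.** Let $\kappa\ge10^4$ and $K\ge\sqrt\kappa$. There is a one-dimensional problem satisfying Assumption IV.1 with $L=1$, $M=2\kappa^{5/2}$ and $|y_0-y^*(0)|\le1$, on which the Jacobian error at $x=0$ after $K$ Nesterov steps is at least $2^{\sqrt\kappa/8}e^{-2K/\sqrt\kappa}$. This exceeds $1$ whenever $K\le\kappa/24$.

**Table I.** Steps needed for a small Jacobian error $\varepsilon$ under full unrolling, with $MR/\mu$ polynomial in $\kappa$.

| Solver | Problem class | Steps |
|---|---|---|
| Gradient descent [4], [5] | Assumption IV.1 | $\tilde O(\kappa)$ |
| Chebyshev method [1] | Commuting quadratics | $\tilde O(\sqrt\kappa)$ |
| Nesterov's method | Assumption IV.1 | $\Omega(\kappa)$ |
| Algorithm 2 | Assumption IV.1 | $\kappa^{1/2+o(1)}+O(\sqrt\kappa\ln\frac1\varepsilon)$ |
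| Any fixed-coefficient method | Quadratics | $\Omega(\sqrt\kappa\ln\frac1\varepsilon)$ |

### D. Bi-level Optimization and Generalization

ITD-based bi-level optimization runs a gradient method on the unrolled objective $\hat\Phi(x)=f(x,\hat y(x))$.

**Corollary IV.9.** Suppose Assumption IV.1 holds, and let $f$ be $L_0$-Lipschitz and $L_1$-smooth with values in $[0,1]$. In the setting of Theorem IV.5, $\hat\Phi$ is $L_0(\kappa+2)$-Lipschitz and $\hat L$-smooth on $X$, where

$$\hat L=L_1(\kappa+2)^2+25L_0M\kappa^2/\mu .$$

Treat $L,M,L_0,L_1$ and $\|y_0-y^*(x_0)\|$ as constants, and fix $\gamma>0$. With suitable $D,m,\varepsilon$, gradient descent on $\hat\Phi$ from $x_0$ finds a point with $\|\nabla\Phi(x)\|^2\le\zeta$ using $\tilde O(\kappa^{3.5+\gamma}/\zeta)$ gradients and second-derivative–vector products.

**Remark IV.10.** The corresponding ITD bound of Ji et al. [5] is $\tilde O(\kappa^4/\zeta)$, and their AID method uses $O(\kappa^{3.5}/\zeta)$ Hessian-vector products. The Lipschitz and smoothness constants above are also the quantities that enter the generalization bounds of [9], [10]. Neither depends on $K$.

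Our second application is empirical risk minimization without strong convexity.

**Corollary IV.11.** Let every loss be convex, $G$-Lipschitz and $L$-smooth with an $M$-Lipschitz Hessian, and let $F_S$ be the average loss on a sample $S$ of size $n$. For $\tau\in(0,1/3]$, there is a fixed-coefficient method $\mathcal A$, independent of $n$, with the following properties.

1. For every minimizer $v$ of $F_S$, we have $F_S(\mathcal A(S,y_0))-F_S(v)\le\tau L\|y_0-v\|^2$.
2. The map $y_0\mapsto\mathcal A(S,y_0)$ is $(1+2\tau)$-Lipschitz.
3. Replacing one example in $S$ changes every loss at the output by at most $14G^2/(\tau Ln)$.

For fixed $G,L,M$, the method evaluates $K=\tau^{-1/2-o(1)}$ gradients as $\tau\to0$.

**Remark IV.12.** In terms of $K$, the rate is $K^{-2+o(1)}$ and the uniform stability is $O(K^2/n)$ for all $n$ simultaneously. For losses with Lipschitz Hessians, such as the logistic loss with bounded features, this answers the question of [2] for both of its notions of stability, up to a factor $K^{o(1)}$ in the rate.

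### E. Proof Sketch

The first lemma describes momentum with errors. We apply it both to the iterates and to their tangents.

**Lemma 1.** Let $\varphi$ be $a$-strongly convex and $b$-smooth, and set $q=\sqrt{a/b}$ and $\theta=1-q/8$. Consider (1) with $u_{k+1}=z_k-\nabla\varphi(z_k)/b+e_k$. Suppose that, for some $\eta,\eta'\ge0$ and all $k<t$,

$$\|e_k\|\le\tfrac{q^2}6\|z_k-y^\varphi\|+\eta+\eta'\theta^k .$$

Then, for all $k\le t$,

$$\max\{\|u_k-y^\varphi\|,\|z_k-y^\varphi\|\}\le\theta^k\Big(\frac2q\|u_0-y^\varphi\|+\frac{12\eta'}{q^2}\Big)+\frac{6\eta}{q^2}.$$

Every call to $\mathrm{Solve}_j$ inside Algorithm 2 has $a=\mu s^{D-j}$ and $b-a=L-\mu$. Therefore

$$b/a\le\min\{\kappa,\ 2s^{j+1}\}.\tag{3}$$

The second lemma is proved by induction on $j$. Write $\delta=4\kappa e^{-\ell}=1/(6\kappa(1+m))$.

**Lemma 2.** Consider $\mathrm{Solve}_j(\varphi,a,b,w)$ with these values of $a$ and $b$. Let $\varphi$ be $a$-strongly convex and $b$-smooth with an $M$-Lipschitz Hessian, and suppose that $\rho=\|w-y^\varphi\|$ satisfies $M\rho\le ma$. Then the output $w^+$ and every tangent run with forcing $\beta$ satisfy:

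- (a) $\|w^+-y^\varphi\|\le\delta\rho$;
- (b) $\|\dot w^+\|\le\|\dot w\|+7\beta/a$;
- (c) $\|\dot p_i\|\le e^{4Nj}(\|\dot w\|+\beta/a)$ at every query.

Bound (b) does not depend on $j$. Each step of Phase I therefore amplifies tangents by at most a constant, however many gradients its inner call uses. Phase II cancels the total amplification, which gives (b) at the next level. Theorems IV.3 and IV.5 then follow by applying Lemma 1 to the last line of Algorithm 2. Complete proofs are in the Appendix.

## V. Conclusion

We have shown that full unrolling has the same optimal exponent in the condition number as minimization, for strongly convex problems with $MR/\mu\le\exp(\kappa^{o(1)})$. The same method gives nearly optimal convex optimization that is stable under arbitrarily small perturbations. We have not determined whether the factor $\kappa^{o(1)}$ can be reduced to a polylogarithmic one. The result concerns worst-case complexity: the constants are large, and intermediate derivatives may be much larger than the final one.

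## Appendix

### A. Proof of Lemma 1

Translate so that $y^\varphi=0$ and $\varphi(0)=0$. Define $v_k$ and $E_k\ge0$ by

$$(1+q)z_k=u_k+qv_k,\qquad E_k^2=\tfrac2a\varphi(u_k)+\|v_k\|^2 .$$

Both $\|u_k\|$ and $\|v_k\|$ are at most $E_k$, and hence so is $\|z_k\|$. Also $E_0\le2\|u_0\|/q$. The momentum rule in (1) is equivalent to $v_{k+1}=u_k+(u_{k+1}-u_k)/q$.

First consider a step without error, and drop the index $k$. Put $p=\nabla\varphi(z)$ and $c=(1-q)v+qz$. Since $z-u=q(v-z)$, we have

$$u^+=z-p/b,\qquad v^+=c-(q/a)p,\qquad qc=qz+(1-q)(z-u).$$

Smoothness gives $\varphi(u^+)\le\varphi(z)-\|p\|^2/(2b)$. Using $q^2/a=1/b$, we obtain

$$\begin{aligned}
\varphi(u^+)+\tfrac a2\|v^+\|^2&\le\varphi(z)-\langle p,qc\rangle+\tfrac a2\|c\|^2\\
&=(1-q)\big[\varphi(z)+\langle p,u-z\rangle\big]+q\big[\varphi(z)-\langle p,z\rangle\big]+\tfrac a2\|c\|^2\\
&\le(1-q)\varphi(u)-\tfrac{qa}2\|z\|^2+\tfrac a2\big[(1-q)\|v\|^2+q\|z\|^2\big].
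\end{aligned}$$

The last line uses convexity of $\varphi$, strong convexity of $\varphi$, and convexity of $\|\cdot\|^2$. Thus an exact step multiplies $E$ by at most $\sqrt{1-q}\le1-q/2$.

An error $e$ moves $u^+$ by $e$ and $v^+$ by $e/q$. Smoothness and the inequality $\|\nabla\varphi\|^2\le2b\varphi$ give

$$\sqrt{\varphi(u^++e)}\le\sqrt{\varphi(u^+)}+\sqrt{b/2}\,\|e\|.$$

So the error increases $E$ by at most $\sqrt2\|e\|/q$. Since $\sqrt2/6\le1/4$,

$$E_{k+1}\le(1-q/4)E_k+\tfrac{\sqrt2}q(\eta+\eta'\theta^k).$$

Induction now gives $E_k\le\theta^k(E_0+12\eta'/q^2)+6\eta/q^2$, because $12/8=6/4\ge\sqrt2$. ∎

### B. Proof of Lemma 2

Write $\sigma=\|\dot w\|+\beta/a$. Since $N\ge16\ell$, we have $2^N\ge2\sqrt\kappa+6$. As $e^4\ge48$, it follows that

$$(2\sqrt\kappa+6)\,24^N\le e^{4N}.\tag{4}$$

*The case $j=0$.* A gradient step contracts by the factor $1-a/b$, so the final distance is at most $e^{-\ell}\rho\le\delta\rho$. Tangents satisfy $\|\dot p_{i+1}\|\le(1-a/b)\|\dot p_i\|+\beta/b$, so they never exceed $\sigma$. This proves (a)–(c).

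Now let $j\ge1$ and assume the lemma for $j-1$.

*Iterates in Phase I.* Let $\psi(z)=\min_y\{\varphi(y)+\frac\lambda2\|y-z\|^2\}$ be the Moreau envelope, and let $\operatorname{prox}(z)$ be the minimizing point. The envelope is $\lambda$-smooth, has minimizer $y^\varphi$, and is strongly convex with constant $a\lambda/(a+\lambda)=\lambda/s$. Moreover,

$$\operatorname{prox}(z)=z-\nabla\psi(z)/\lambda,\qquad\|z-\operatorname{prox}(z)\|\le\|z-y^\varphi\| .$$

Phase I is therefore the iteration of Lemma 1 for $\psi$, with $q=s^{-1/2}$ and $e_k=P(z_k)-\operatorname{prox}(z_k)$.

We show by induction on $k$ that $\|e_k\|\le\|z_k-y^\varphi\|/(6s)$. If this holds for all earlier indices, Lemma 1 gives $\|z_k-y^\varphi\|\le2\sqrt s\rho\le s\rho$. The inner call at $z_k$ thus starts within $s\rho$ of its minimizer, and its strong convexity constant is $sa$. It satisfies the hypothesis of Lemma 2. Part (a) for this call gives $\|e_k\|\le\delta\|z_k-y^\varphi\|$, and $\delta\le1/(6s)$ because $s\le\kappa$.

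Lemma 1 and the choice of $N$ now yield $\|w'-y^\varphi\|\le2\sqrt s\,e^{-\ell}\rho$.

*Iterates in Phase II.* By Lemma 1 and (3), every point of Phase II lies within

$$2\sqrt\kappa\cdot2\sqrt s\,e^{-\ell}\rho\le\delta\rho$$

of $y^\varphi$. This proves (a). With $H=\nabla^2\varphi(y^\varphi)$, it also shows that every query $p$ of Phase II satisfies

$$\|\nabla^2\varphi(p)-H\|\le M\delta\rho\le a/6 .\tag{5}$$

*Tangents in Phase I.* The inner call at $z_k$ uses the gradient $\nabla\varphi(p)+\lambda(p-z_k)$. Its tangent is

$$\big(\nabla^2\varphi(p)+\lambda I\big)\dot p+(r-\lambda\dot z_k).$$

The given tangent run therefore restricts to a tangent run of the inner call, with initial vector $\dot z_k$ and forcing $\beta+\lambda\|\dot z_k\|$. By (b) for this call,

$$\|\dot u_{k+1}\|\le\|\dot z_k\|+\frac{7(\beta+\lambda\|\dot z_k\|)}{sa}\le8\|\dot z_k\|+\frac{2\beta}a .$$

Let $A_k=\beta/a+\max_{i\le k}\|\dot u_i\|$. By (1), $\|\dot z_k\|\le3\max_{i\le k}\|\dot u_i\|$. Hence $A_{k+1}\le24A_k$, so $A_k\le24^k\sigma$ and $\|\dot w'\|\le24^N\sigma$.

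By (c) for the inner call at $z_k$, where $k<N$, its query tangents are at most

$$e^{4N(j-1)}\big(2\|\dot z_k\|+\beta/a\big)\le6\,e^{4N(j-1)}A_k\le e^{4Nj}\sigma .$$

*Tangents in Phase II.* Now let $u_k,z_k$ denote the points of Phase II, and let $q=\sqrt{a/b}$. Their tangents follow the iteration of Lemma 1 for the quadratic $v\mapsto\frac12\langle v,Hv\rangle$, with errors

$$e_k=-\big[(\nabla^2\varphi(z_k)-H)\dot z_k+r_k\big]/b .$$

By (5), $\|e_k\|\le\frac{q^2}6\|\dot z_k\|+\beta/b$. Hence

$$\max\{\|\dot u_k\|,\|\dot z_k\|\}\le2\sqrt\kappa\,e^{-qk/8}\,24^N\sigma+6\beta/a .$$

By (4), this is at most $e^{4N}\sigma$, which completes (c). At the last step, $e^{-qk/8}\le e^{-4N}$, so (4) gives $\|\dot w^+\|\le\sigma+6\beta/a$. This is (b). ∎

### C. Proof of Theorem IV.3

*Number of gradients.* Let $C_j$ be the cost of $\mathrm{Solve}_j$. By (3),

$$C_0\le\sqrt s\,N,\qquad C_j\le NC_{j-1}+46Ns^{(j+1)/2}.$$

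Since $\ell\ge\ln384$, we have $\sqrt s/N\le1/47$. Dividing the recursion by $\sqrt sN^{j+1}$ and summing gives

$$\frac{C_D}{\sqrt sN^{D+1}}\le1+46\sum_{j\ge1}47^{-j}=2 .$$

Put $U=(9\ell)^{D+1}\sqrt{\kappa s}$. As $N\le9\sqrt s\,\ell$, we get $C_D\le2U$. As $9\ell\ge53$, we also have $64\sqrt\kappa ND\le2U$ and $16\sqrt\kappa\,\ell+1\le U$. Hence $N'\le3U+8\sqrt\kappa\ln(1/\varepsilon)$, which proves (2).

*Accuracy.* Here and in Appendix D, let $u_k,z_k$ denote the points in the last line of Algorithm 2, and put $q=\kappa^{-1/2}$ and $\theta=1-q/8$. The choice of $N'$ gives

$$\theta^{N'}\le\varepsilon\,e^{-8ND-2\ell}.\tag{6}$$

By Lemma 2(a) and Lemma 1, both $u_k$ and $z_k$ are within $2\sqrt\kappa\,\delta\,\theta^k\|y_0-y^\varphi\|$ of $y^\varphi$. Since $2\sqrt\kappa\,\delta\le1/(6(1+m))$, the accuracy claim follows, and

$$M\|z_k-y^\varphi\|\le\theta^k\mu/6 .\tag{7}$$

*Tangents.* Lemma 2(b) gives $\|\dot u_0\|\le\|\dot y_0\|+7\beta/\mu$. By (7), Lemma 1 applies to the tangents exactly as in Phase II. Together with (6), it gives

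$$\|\dot u_{N'}\|\le2\sqrt\kappa\,\theta^{N'}\big(\|\dot y_0\|+7\beta/\mu\big)+6\beta/\mu\le\varepsilon\|\dot y_0\|+7\beta/\mu .\qquad∎$$

### D. Proof of Theorem IV.5

*Jacobian error.* Fix $x\in X$ and a unit vector $\xi$, and let dots denote derivatives along $\xi$. Let $H$ and $B$ be $\nabla^2_{yy}g$ and $\nabla^2_{yx}g$ at $(x,y^*(x))$. Let $H_k$ and $B_k$ be the same matrices at $(x,z_k)$.

The vector $v^*=\partial_xy^*(x)\xi$ has norm at most $\kappa$ and minimizes $\frac12\langle v,Hv\rangle+\langle B\xi,v\rangle$. The tangents follow the iteration of Lemma 1 for this quadratic, with

$$e_k=-\big[(H_k-H)(\dot z_k-v^*)+(H_k-H)v^*+(B_k-B)\xi\big]/L .$$

By (7), $\|e_k\|\le\frac{q^2}6\|\dot z_k-v^*\|+\frac{q^2}6(\kappa+1)\theta^k$. Lemma 2(b) gives $\|\dot u_0-v^*\|\le8\kappa$. Therefore

$$\max\{\|\dot u_k-v^*\|,\|\dot z_k-v^*\|\}\le\theta^k\big(16\kappa^{3/2}+2\kappa+2\big)\le18\kappa^{3/2}\theta^k .\tag{8}$$

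By (6), this is at most $\varepsilon$ when $k=N'$.

*Lipschitz constant.* Let $P_i$ bound $\|\partial_xp_i\|$ on $X$, where $p_i$ is the $i$-th query. By Lemma 2(c), we may take $P_i=\kappa e^{4ND}$ inside $\mathrm{Solve}_D$. By (8), we may take $P_i=\kappa+18\kappa^{3/2}\theta^k$ at the query $z_k$.

Let $x'\in X$ and $t=\|x-x'\|$, and use primes for the run at $x'$. Since $X$ is convex, $\|p_i-p_i'\|\le P_it$. The difference of the two derivatives along $\xi$ is a tangent run at $x$ that starts from $0$, with

$$r_i=\big[\nabla^2_{yy}g(x,p_i)-\nabla^2_{yy}g(x',p_i')\big]\dot p_i'+\big[\nabla^2_{yx}g(x,p_i)-\nabla^2_{yx}g(x',p_i')\big]\xi .$$

Thus $\|r_i\|\le Mt(1+P_i)^2$. Inside $\mathrm{Solve}_D$, this is at most $4Mt\kappa^2e^{8ND}$. Lemma 2(b) then gives

$$\|\dot u_0-\dot u_0'\|\le28\,e^{8ND}Mt\kappa^2/\mu .$$

At $z_k$, the forcing is at most $Mt(4\kappa^2+648\kappa^3\theta^k)$. Using (7), apply Lemma 1 to $\frac12\langle v,Hv\rangle$ with $\eta=4Mt\kappa^2/L$ and $\eta'=648Mt\kappa^3/L$. We obtain

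$$\|\dot u_{N'}-\dot u_{N'}'\|\le\frac{Mt\kappa^2}\mu\Big[\theta^{N'}\big(56\sqrt\kappa\,e^{8ND}+7776\kappa\big)+24\Big].$$

Since $56\sqrt\kappa+7776\kappa\le576\kappa^4\le e^{2\ell}$, inequality (6) bounds the bracket by $25$. ∎

### E. Proof of Corollary IV.6

Let $t=\sqrt{\ln\kappa/(2\ln(9\ell))}$, so that $D+1=\lceil t\rceil$. If $t\le1$, then $s=\kappa\ge4$. Otherwise $D+1\le2t$, so $\ln s\ge t\ln(9\ell)>\ln4$. The depth is therefore admissible.

Each of $(9\ell)^D$ and $\kappa^{1/(2D+2)}$ is at most $\exp\big(\sqrt{\ln\kappa\cdot\ln(9\ell)/2}\big)$. Substituting into (2) proves the bound. If $\ln(1+m)\le\kappa^{o(1)}$, then $\ln\ell=o(\ln\kappa)$, which gives the last claim. ∎

### F. Proof of Proposition IV.8

Let $q=\kappa^{-1/2}\le0.01$, $\mu=q^2$ and $y_0=1$.

*The unperturbed run.* On $\mu y^2/2$, Nesterov's method gives

$$\bar u_k=(1+qk)(1-q)^k,\qquad\bar z_k=\frac{\bar u_{k+1}}{1-q^2},\qquad\bar z_k-\bar z_{k+1}=\frac{q^2(k+2)(1-q)^k}{1+q}.$$

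The queries decrease. For $k\le1/q$, we have $\bar z_k\ge1/3$ and $\bar z_k-\bar z_{k+1}\ge q^2/2$.

*The construction.* Let $\nu=\lfloor1/(8q)\rfloor-1$, $\omega=q^5/4$ and $\chi(t)=\max\{0,1-|t|\}$. For $c\in\{0,\frac12\}^\nu$ and centers $p_1,\dots,p_\nu$, define $g(x,y)=\varphi(y)-xy$, where

$$\varphi'(y)=\mu y-\sum_{i=1}^\nu c_i\int_y^\infty\chi\Big(\frac{t-p_i}\omega\Big)dt .$$

For any centers, $|\varphi'(y)-\mu y|\le\omega/(16q)$. Apply Lemma 1 to the difference between the run on $\varphi$ and the unperturbed run. It gives $|z_k-\bar z_k|\le q^2/8$ for all $k$. Hence, for $i\le\nu$, every query before $z_{8i}$ is at least $z_{8i}+q^2/4$, and every later query is at most $z_{8i}-q^2/4$.

Choose the centers in order, taking $p_i$ to be the query $z_{8i}$ of the run with only the first $i-1$ terms of the sum. The $i$-th term changes $\varphi'$ only below $p_i+\omega$, so it leaves $z_0,\dots,z_{8i}$ unchanged. Thus $z_{8i}=p_i$ in the final run.

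Since $q^2/4\ge2\omega$, the bumps in $\varphi''$ are disjoint. Consequently $\mu\le\varphi''\le1$, and $\varphi''$ is Lipschitz with constant $1/(2\omega)=2\kappa^{5/2}$. Moreover, $\varphi''(z_{8i})=\mu+c_i$, and $\varphi''=\mu$ at all other queries. The minimizer lies in $[0,q^2/64]$, away from the bumps, so $\partial_xy^*(0)=\kappa$.

*The derivative.* At $x=0$, the tangent starts from $0$ and obeys

$$\dot u_{k+1}=(1-\varphi''(z_k))\dot z_k+1 .$$

Hence $\dot u_K$ is a polynomial in $c$ that is affine in each coordinate. The coefficient of $c_1\cdots c_\nu$ is, up to sign, the product of the following factors of the unperturbed recursion.

- The tangent at the first bump is $\kappa(1-\bar z_8)\ge4$.
- A unit impulse in $\dot u_{k+1}$ changes $\dot u_{k+j}$ by $j(1-q)^{j-1}$. It therefore changes $\dot z_{k+8}$ by $9(1-q)^8/(1-q^2)\ge8$. This factor occurs $\nu-1$ times.
- From the last bump to the output, $j=K-8\nu\ge8$, which gives a factor of at least $8e^{-2qK}$.

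The coefficient thus has magnitude at least $4\cdot8^\nu e^{-2qK}$. It also equals $2^\nu$ times an alternating sum of $\dot u_K-\kappa$ over the $2^\nu$ choices of $c$. For some choice, therefore,

$$|\dot u_K-\kappa|\ge4\cdot2^\nu e^{-2qK}\ge2^{\sqrt\kappa/8}e^{-2K/\sqrt\kappa}.\qquad∎$$

### G. Proof of Corollary IV.9

On $X$, the map $x\mapsto(x,\hat y(x))$ has a Jacobian of norm at most $\kappa+2$, and this Jacobian is $25M\kappa^2/\mu$-Lipschitz. The chain rule gives the stated constants for $\hat\Phi$. With Theorems IV.3 and IV.5, it also gives

$$\|\nabla\hat\Phi(x)-\nabla\Phi(x)\|\le\varepsilon\big(L_0+L_1(\kappa+1)R\big).\tag{9}$$

Let $T=\lceil8\hat L/\zeta\rceil$, and let $X$ be the ball of radius $r=TL_0(\kappa+2)/\hat L$ around $x_0$. Take $R=\|y_0-y^*(x_0)\|+\kappa r$ and $m=MR/\mu$. Let $\varepsilon$ be the largest number in $(0,1]$ for which the right side of (9) is at most $\sqrt\zeta/2$.

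With step size $1/\hat L$, the first $T$ steps of gradient descent stay in $X$. Since $0\le\hat\Phi\le1$, the descent inequality gives an iterate with $\|\nabla\hat\Phi\|^2\le2\hat L/T\le\zeta/4$. By (9), $\|\nabla\Phi\|^2\le\zeta$ at that iterate.

Here $T=O(\kappa^3/\zeta)$, and both $\ell$ and $\ln(1/\varepsilon)$ are $O(\ln(\kappa/\zeta))$. Fix $D$ with $1/(2D+2)\le\gamma$, using depth $0$ instead if $\kappa<4^{D+1}$. Then (2) gives $K=\tilde O(\kappa^{1/2+\gamma})$, and the total cost is $O(TK)$. ∎

### H. Proof of Corollary IV.11

Let $\mu=\tau L$ and $\varphi=F_S+\frac\mu2\|\cdot-y_0\|^2$. This function is $(L+\mu)$-smooth, has condition number $\kappa=1+1/\tau\ge4$, and satisfies $\|y_0-y^\varphi\|\le G/\mu$. Let $\mathcal A$ run Algorithm 2 on $\varphi$ with $m=MG/\mu^2$, $\varepsilon=1/\kappa$ and the depth from Corollary IV.6. That corollary gives the bound on $K$.

For the first claim, $\varphi(y^\varphi)\le\varphi(v)$ and $F_S(v)\le F_S(y^\varphi)$ imply $\|y_0-y^\varphi\|\le\|y_0-v\|$. Therefore

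$$F_S(\hat y)\le\varphi(y^\varphi)+\tfrac{L+\mu}2\,\varepsilon^2\|y_0-v\|^2\le F_S(v)+\mu\|y_0-v\|^2 .$$

For the second claim, let $g(x,y)=F_S(y)+\frac\mu2\|y-x\|^2$. Its exact Jacobian $\mu(\nabla^2F_S+\mu I)^{-1}$ has norm at most $1$. The derivative of $\mathcal A$ in $y_0$ is $\partial_x\hat y+\partial_{y_0}\hat y$, evaluated at $x=y_0$. By Theorem IV.5 with $X=\{y_0\}$ and by Theorem IV.3, its norm is at most $1+2\varepsilon\le1+2\tau$ at every $y_0$.

For the third claim, let $S'$ differ from $S$ in one example. Replace $F_S$ by $(1-t)F_S+tF_{S'}$ for $t\in[0,1]$. Theorem IV.3 applies for each $t$, and the derivative in $t$ is a tangent run with $\dot y_0=0$ and forcing $2G/n$. Integrating over $t$ gives

$$\|\mathcal A(S,y_0)-\mathcal A(S',y_0)\|\le\frac{14G}{\mu n}.$$

Every loss is $G$-Lipschitz, which completes the proof. ∎
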